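\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Reg}{\operatorname{Reg}}
\allowdisplaybreaks

\begin{document}
\title{Lotteries in project selection\\ with partially verifiable information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal selects one of $N$ i.i.d.\ projects without using transfers. An agent privately knows each project's profit and his own payoff from it, and he can understate profits but not overstate them. We construct a truthful randomized mechanism under which the expected rank of the selected project is bounded by an absolute (though very large) constant. The mechanism uses only the distribution of profits. The bound holds for every $N$ whenever the agent's payoff from a project is stochastically nondecreasing in its profit, which includes independence. In contrast, with independent and continuously distributed payoffs, every deterministic or ordinal mechanism has expected rank of order at least $\sqrt N$. For every profit distribution with finite mean, our mechanism attains the minimax regret over the above class of agents up to a universal factor. This regret is of order $\max_{m\le N}\frac mN(\mu_N-\mu_m)$, where $\mu_m$ is the expected maximum of $m$ profits. Finally, for standard bivariate normal payoffs with correlation $\rho\in(-1,1)$, the highest attainable probability of selecting the best project converges to $\min\{1,1/(1-\rho)\}$.
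\end{abstract}

\section{Introduction}

Consider a firm that can fund one of $N$ research projects and relies on a manager to evaluate them. The manager learns how profitable each project is, but he also has private reasons for favoring some over others. He must back his claims with test results, which he can withhold but cannot invent. The firm can commit to a decision rule and cannot use payments. How close can it get to the project it would choose if it had the manager's information?

Goel and Hann-Caruthers \cite{GH} introduced this problem and called the restriction on reports \emph{no overselling}. They study deterministic mechanisms. With two projects they prove that a cutoff mechanism is optimal: the agent picks between a default project and the other one, provided that the other one is profitable enough. They conjecture that cutoffs remain optimal with more projects. When profits and agent payoffs are independent and uniform on $[0,1]$, they find that the best cutoff mechanism earns about $1-1/\sqrt N$. An informed principal would earn $1-1/(N+1)$.

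The source of this gap is the default. Some project must be available whatever the agent reports, and it is only an average project. To keep him from choosing it, the principal has to offer him about $\sqrt N$ alternatives. So she ends up with roughly the $\sqrt N$-th best project, and the problem gets worse as the pool grows.

We show that this loss is not forced by the asymmetry of information. It comes from the restriction to deterministic mechanisms. Call the agent \emph{weakly aligned} if his payoff from a project is stochastically nondecreasing in its profit. This includes an agent whose payoffs are unrelated to profits. Our main result (Theorem \ref{thm:rank}) is that a single randomized mechanism selects a project of \emph{bounded expected rank}. The bound is the same for all $N$, all profit distributions and all weakly aligned agents, and the mechanism needs to know only the profit distribution. We call it the ticket mechanism. The agent chooses a budget and spends it on tickets that let him put probability on projects. Tickets for more profitable projects carry more probability, and all tickets carry less when the budget is larger.

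Next, we show that the ticket mechanism is optimal up to a universal factor for every profit distribution with finite mean (Theorem \ref{thm:regret}). Let $\mu_m$ be the expected maximum of $m$ profits. Against the worst weakly aligned agent, the smallest possible shortfall from the first best is of order
\[
\max_{1\le m\le N}\ \frac mN\,(\mu_N-\mu_m),
\]
and the ticket mechanism attains this order. The expression has a simple meaning. An agent who cares only about a random set of $m$ projects can always secure probability $m/N$ for that set on average. Up to a constant factor, this is the whole worst-case cost of his private information.

Randomizing over deterministic mechanisms would not achieve this. With independent and continuously distributed payoffs, every mechanism that uses only the agent's ranking of the projects has expected rank of order at least $\sqrt N$ (Theorem \ref{thm:ordinal}). The principal has to elicit the intensity of his preferences. In the uniform example, this lowers her loss from order $1/\sqrt N$ to order $1/N$.

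Last, we consider the probability of selecting the best project (Theorem \ref{thm:best}). Suppose that profits are continuously distributed and that the agent's payoffs are independent of them, nondegenerate and integrable. Then this probability can be made to converge to one exactly when the agent's payoffs are unbounded above. For standard bivariate normal payoffs with correlation $\rho\in(-1,1)$, its optimal limit is $\min\{1,1/(1-\rho)\}$. This gives a sharp form of the ally principle: with many projects, an agent who is merely not opposed to the principal is as good as one who shares her preferences.

\subsection{Related literature}

The model and the two objectives are those of Goel and Hann-Caruthers \cite{GH}, and our Theorem \ref{thm:table} is a direct extension of their characterization of truthful mechanisms. The model is an instance of mechanism design with partially verifiable information (Green and Laffont \cite{GL}). A well-known set of results in that literature gives conditions under which the principal gains nothing from randomization or commitment (Glazer and Rubinstein \cite{GR}, Hart, Kremer and Perry \cite{HKP}, Ben-Porath, Dekel and Lipman \cite{BDL}). Here the agent has private preferences over many outcomes, and randomization changes the order of magnitude of the principal's loss.

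Our work also belongs to the literature on delegated project choice begun by Armstrong and Vickers \cite{AV}. Kleinberg and Kleinberg \cite{KK} show that threshold rules secure a constant fraction of the first best. Bechtel and Dughmi \cite{BD} show that menus of lotteries outperform deterministic menus in some instances, although not in the worst case. Guo and Shmaya \cite{GS} minimize prior-free regret when the agent can propose several projects, and Gan and Li \cite{GanLi} develop a Bayesian theory of such disclosure problems. In these papers the principal can reject all projects. In \cite{AV,GS,GanLi} she also observes the agent's payoff from a proposed project. In our setting she must select a project and can never verify the agent's payoffs. We also measure her loss by rank and by additive regret, which a constant-fraction guarantee does not control. The floor on the agent's utility behind our lower bounds has a counterpart in \cite{GanLi}. Using lotteries over projects to deliver utility to the agent, as we do in Section \ref{sec:best}, appears in \cite{GS,GanLi}.

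Stochastic delegation of a one-dimensional decision is studied by Kov\'a\v c and Mylovanov \cite{KM}, and delegation to an agent with unknown preferences by Frankel \cite{Fr}. Letting agents buy probability with an artificial budget goes back to Hylland and Zeckhauser \cite{HZ}. The expected rank criterion is familiar from the secretary problem (Chow et al.\ \cite{CMRS}). Our analysis draws on an idea from priority sampling (Duffield, Lund and Thorup \cite{DLT}): the largest ratios of fixed weights to independent uniform variables reveal the sum of the weights, however uneven the weights are.

Section 2 sets up the model and Section 3 describes the truthful mechanisms. Sections 4 and 5 treat expected profit and the probability of selecting the best project. Section 6 contains remarks and Section 7 concludes. The longer proofs are in the appendix.

\section{Model}

A principal must select one project from $[N]=\{1,\dots,N\}$, where $N\ge2$. Project $i$ gives her a profit $p_i\in P\subset\mathbb R$ and gives the agent a payoff $a_i\in I$. Here $I$ is an interval, normalized to contain $[0,1]$. The pairs $(p_i,a_i)$ are i.i.d.\ with distribution $F$, and $G$ is the distribution of $p_i$. Only the agent observes $(p,a)\in\Theta=P^N\times I^N$. Both parties maximize expected payoffs.

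Let $\Delta$ be the set of lotteries over $[N]$. A mechanism is a measurable map $x:\Theta\to\Delta$, and $d$ denotes the project drawn from $x(p,a)$. An agent of type $(p,a)$ can report any $(\pi,\alpha)\in\Theta$ with $\pi\le p$ coordinatewise. These message sets are nested in the sense of \cite{GL}, so it is enough to consider truthful mechanisms.

\begin{definition}
A mechanism is \emph{truthful} if $a\cdot x(p,a)\ge a\cdot x(\pi,\alpha)$ whenever $\pi\le p$.
\end{definition}

We measure performance by the expected value of $\rank(d)=1+\#\{j:p_j>p_d\}$, by the probability that this rank is one, and, when $G$ has a finite mean, by the regret
\[
\Reg(x,F)=\E\big[\max_i p_i-p_d\big].
\]
For a given $F$, minimizing regret is the same as maximizing expected profit.

\begin{definition}
$F$ is \emph{weakly aligned} if the conditional distribution of $a_i$ given $p_i$ is nondecreasing in $p_i$ in the sense of first-order stochastic dominance. We write $\mathcal F(G)$ for the set of weakly aligned distributions with profit marginal $G$.
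\end{definition}

Independent payoffs are weakly aligned, and so are bivariate normal payoffs with $\rho\ge0$. Using conditional quantiles, we can write any weakly aligned distribution as $a_i=g(p_i,\omega_i)$, where $g$ is nondecreasing in its first argument and $\omega$ is independent of $p$.

It is convenient to express profits as upper quantiles. Let
\[
u_i=1-G(p_i)+\xi_i\,G(\{p_i\}),
\]
where the $\xi_i$ are independent uniform draws made by the principal. They matter only if $G$ has atoms. The $u_i$ are i.i.d.\ uniform on $[0,1]$, and $p_i=Q(u_i)$ almost surely, where $Q(v)=G^{-1}(1-v)$ is nonincreasing. Thus a small $u_i$ means a good project, and underselling can only raise $u_i$. A mechanism that is truthful for each $\xi$ remains truthful after averaging over $\xi$, so we suppress $\xi$.

\section{Characterization of truthful mechanisms}

The table mechanisms of \cite{GH} put projects on the table. We put lotteries on it.

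\begin{definition}
A mechanism $x$ is a \emph{lottery table mechanism} if there are nonempty compact sets $K(p)\subset\Delta$ such that $\pi\le p$ implies $K(\pi)\subset K(p)$, and
\[
x(p,a)\in\arg\max\{a\cdot y:y\in K(p)\}.
\]
\end{definition}

In words, better evidence earns the agent a larger menu, and he takes his favorite lottery from it.

\begin{theorem}\label{thm:table}
A mechanism is truthful if and only if it is a lottery table mechanism. Every truthful mechanism has a \emph{default lottery} $x^0\in\bigcap_pK(p)$, so that
\begin{equation}\label{eq:default}
a\cdot x(p,a)\ge a\cdot x^0\qquad\text{for all }(p,a).
\end{equation}
\end{theorem}

\begin{proof}
Under a lottery table mechanism, any feasible report yields a lottery in $K(p)$, and the truthful report yields the best one. Conversely, let $x$ be truthful and let $K(p)$ be the closure of $\{x(\pi,\alpha):\pi\le p,\ \alpha\in I^N\}$. These sets increase with $p$, and truthfulness says that $x(p,a)$ maximizes $a\cdot y$ over $K(p)$. Any finitely many of them contain the table at the coordinatewise minimum of their arguments. By compactness they all have a common point.
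\end{proof}

If $x$ is deterministic, the tables in this proof consist of sure projects, and the default is a project.

\section{Maximizing expected profit}

\subsection{A cutoff on lotteries}

We begin with a simple mechanism that already improves on cutoffs. Fix $s\in(0,1)$. Put on the table the uniform lottery and every lottery $y$ with $u\cdot y\le s$, and break ties in favor of the latter. The cutoff now applies to the average quality of a lottery rather than to each project in it.

\begin{proposition}\label{prop:simple}
If $a$ is independent of $p$, this mechanism has $\E[u_d]\le s+(1+Ns)(1-s)^{N-1}$.
\end{proposition}

\begin{proof}
Fix $a$ and subtract a constant so that $\sum_ia_i=0$. The agent chooses a lottery with $u\cdot y\le s$ unless $\min\{u\cdot y:y\in\Delta,\ a\cdot y\ge0\}>s$. In that event, linear programming duality gives a $\theta\ge0$ with $u_i\ge s+\theta a_i$ for all $i$. Take the smallest such $\theta$.

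The probability that $\theta=0$ is at most $(1-s)^N$. Otherwise $u_j=s+\theta a_j<s$ for some $j$ with $a_j<0$. Given $j$ and $u_j$, the value of $\theta$ is determined. By the arithmetic--geometric mean inequality, the other inequalities hold with probability at most
\[
\prod_{i\ne j}(1-s-\theta a_i)^+\le(1-s)^{N-1}.
\]
Since $\Prob(u_j<s)=s$, summing over $j$ proves the claim.
\end{proof}

Taking $s=2\log N/N$ gives $\E[u_d]=O(\log N/N)$. For $F$ uniform on $[0,1]^2$ and $N=100$, the choice $s=0.07$ earns at least $0.923$, while the best cutoff mechanism of \cite{GH} earns about $0.905$. For $N=1000$ and $s=0.009$, the figures are $0.989$ and $0.969$.

The logarithm cannot be removed by adjusting $s$. If $Ns$ is bounded, then with probability bounded away from zero only the uniform lottery is available. The principal needs a sequence of fallback options, each of which the agent uses only when he has to.

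\subsection{The ticket mechanism}

Each project $i$ has a set $\mathcal T_i$ of $N^2$ tickets, with prices
\[
t_i,\ 2,\ 3,\ \dots,\ N^2,\qquad\text{where}\quad
t_i=\begin{cases}u_i&\text{if }u_i\le 1/2,\\ 1&\text{if }u_i>1/2.\end{cases}
\]
Only the first price depends on the report. Write $q_\ell$ for the price of ticket $\ell$, and let
\[
\gamma_k=\frac{2}{\log k}\Big(1+\frac1{\sqrt{\log k}}\Big).
\]

\begin{definition}
For a \emph{budget} $k\in\{2,\dots,N^2\}$, let $K_k(p)$ be the set of lotteries $y$ for which there are weights $w_\ell\in[0,1]$ with
\[
\sum_\ell w_\ell\le k\qquad\text{and}\qquad y_i\le\frac{\gamma_k}{N}\sum_{\ell\in\mathcal T_i}\frac{w_\ell}{q_\ell}\quad\text{for all }i.
\]
If $t_i=0$, there is no cap on $y_i$. The \emph{ticket mechanism} $x^*$ has the table $K(p)=\bigcup_kK_k(p)$. Among the agent's favorite lotteries it selects one with the smallest budget, and it breaks any remaining ties lexicographically.
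\end{definition}

In words, the agent picks a number $k$ and then up to $k$ tickets, possibly in fractions. A ticket with price $q$ entitles him to put probability up to $\gamma_k/(Nq)$ on its project. He must assemble a total probability of one.

The table grows with $p$. It always contains the uniform lottery, because with $k=N^2$ the first $N$ tickets of a project allow it probability at least $\gamma_{N^2}(\log N)/N\ge1/N$. So $x^*$ is truthful.

\begin{theorem}\label{thm:rank}
There is an absolute constant $C$ such that, for every $N\ge2$ and every weakly aligned $F$, the ticket mechanism satisfies
\[
\E[u_d]\le \frac CN\qquad\text{and}\qquad\E[\rank(d)]\le C.
\]
\end{theorem}

Any lottery bought with budget $k$ has $u\cdot y\le k\gamma_k/N$, so the point is that the agent rarely wants a large budget. For intuition, fix $a\ge0$ with average $\bar a$ and ignore the requirement that probabilities sum to one. He then takes the $k$ tickets with the largest ratios $a_i/(Nq_\ell)$. Whatever the shape of $a$, the $m$-th largest ratio is roughly $\bar a/m$. His payoff is therefore about
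\[
\gamma_k\,\bar a\log k=2\bar a\Big(1+\frac1{\sqrt{\log k}}\Big),
\]
which \emph{decreases} in $k$. A large budget keeps the table nonempty, but it is slightly worse for him than a small one.

The proof has three steps. First, duality replaces the constraint on total probability by a multiplier. This multiplier depends on the data, and we show that it can be tied to one of a few low-priced tickets. Second, an integral inequality shows that weak alignment can only help, up to a lower-order term. Third, a concentration bound shows that for large $k$, budget $k+1$ beats budget $k$ with probability at most $k^{-3}$. The details are in the appendix.

\subsection{Minimax regret}

Bounded rank is a statement about quantiles. We now show that the same mechanism is optimal up to a constant factor in terms of profit, whatever the shape of $G$. Let $\mu_m=\E[\max_{i\le m}p_i]$, the expected maximum of $m$ profits, and
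\[
D_N(G)=\max_{1\le m\le N}\frac mN(\mu_N-\mu_m).
\]

\begin{theorem}\label{thm:regret}
There is an absolute constant $C'$ such that, for every $N\ge2$ and every $G$ with finite mean,
\[
\frac14D_N(G)\ \le\ \inf_{x\text{ truthful}}\ \sup_{F\in\mathcal F(G)}\Reg(x,F)\ \le\ \sup_{F\in\mathcal F(G)}\Reg(x^*,F)\ \le\ C'D_N(G).
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Fix a truthful mechanism and $m\le N$. Let $a_i$ equal one with probability $m/(2N)$ and zero otherwise, independently of $p$. Let $S=\{i:a_i=1\}$. By \eqref{eq:default}, the mechanism puts probability at least $\sum_{i\in S}x_i^0$ on $S$. Its regret is therefore at least
\[
\sum_ix_i^0\,\E\big[\I_{i\in S}\,(\mu_N-\mu_{|S|})\big]=\frac m{2N}\,\E[\mu_N-\mu_{1+Y}],
\]
where $Y$ is binomial with parameters $N-1$ and $m/(2N)$. Markov's inequality gives $1+Y\le m$ with probability at least $1/2$. So the regret is at least $\frac m{4N}(\mu_N-\mu_m)$.
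\end{proof}

The upper bound is proved in the appendix. It writes regret as an integral over quantiles and compares the integrand with that of $\frac mN(\mu_N-\mu_m)$ for a suitable $m$. As examples, $D_N(G)$ is of order $1/N$ for uniform profits and of constant order for exponential profits.

\subsection{Deterministic and ordinal mechanisms}

\begin{definition}
A mechanism is \emph{ordinal} if $x(p,a)=x(p,\alpha)$ whenever $a$ and $\alpha$ order the projects in the same strict way.
\end{definition}

By Theorem \ref{thm:table}, deterministic truthful mechanisms are ordinal. So are mixtures of them, such as a cutoff mechanism with a random default and random cutoffs.

\begin{theorem}\label{thm:ordinal}
Suppose $p_i$ and $a_i$ are independent and have continuous distributions. Every truthful ordinal mechanism satisfies $\E[u_d]\ge1/(16\sqrt N)$ and $\E[\rank(d)]\ge c\sqrt N$, where $c>0$ is an absolute constant.
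\end{theorem}

The reason is that an ordinal mechanism must give the agent his favorite lottery for all cardinal payoffs consistent with his ranking. As we move down that ranking, each position then costs the principal order $1/N$, until most of the probability has been used. She must either concentrate on his top $\sqrt N$ projects or pay this cost $\sqrt N$ times. The proof is in the appendix.

\begin{corollary}
If $F$ is uniform on $[0,1]^2$, the optimal expected profit is $1-\Theta(1/N)$ over all truthful mechanisms, and $1-\Theta(1/\sqrt N)$ over deterministic or ordinal ones.
\end{corollary}

\begin{proof}
Here $p_d=1-u_d$ and $\mu_N=1-1/(N+1)$. Apply Theorems \ref{thm:rank} and \ref{thm:ordinal}, together with the value $1-(1+o(1))/\sqrt N$ of the best cutoff mechanism \cite[Theorem 5 and Lemma 1]{GH}.
\end{proof}

\subsection{Ally principle}

Some assumption on alignment is needed. In the normal family, weak alignment is exactly the right one.

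\begin{corollary}\label{cor:normal}
Let $(p_i,a_i)$ be standard bivariate normal with correlation $\rho\in(-1,1)$. If $\rho\ge0$, the regret of the ticket mechanism is $O(1/\sqrt{\log N})$. If $\rho<0$, the regret of every truthful mechanism is at least $(1-\sqrt{1-\rho^2})\,\mu_N$, which tends to infinity.
\end{corollary}

\begin{proof}
For normal maxima, $\mu_m=\sqrt{2\log m}-\frac{\log\log m}{2\sqrt{2\log m}}+O(1/\sqrt{\log m})$ as $m\to\infty$ \cite[Section 28.6]{Cr}. Thus $\mu_N-\mu_m=O\big((1+\log(N/m))/\sqrt{\log N}\big)$ for $m\ge\sqrt N$. The terms of $D_N(G)$ with $m<\sqrt N$ are at most $\mu_N/\sqrt N$. Hence $D_N(G)=O(1/\sqrt{\log N})$, and Theorem \ref{thm:regret} gives the first claim.

If $\rho<0$, then $p_i-\rho a_i$ is centered normal with variance $1-\rho^2$. Also $\E[a_d]\ge0$ by \eqref{eq:default}. So $\E[p_d]\le\E[\max_i(p_i-\rho a_i)]=\sqrt{1-\rho^2}\,\mu_N$.
\end{proof}

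\section{Maximizing probability of best project}\label{sec:best}

Let $\Pi_N(F)$ be the supremum of $\Prob(\rank(d)=1)$ over truthful mechanisms. In this section the mechanism may depend on $F$.

\subsection{Many projects}

Write $a_{(r)}$ for the agent's payoff from the $r$-th most profitable project, and let $a^*=\max_ia_i$.

\begin{theorem}\label{thm:best}
Suppose $G$ is continuous and $\E|a_1|<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $a_1$ is unbounded above and there is a constant $\rho<1$ such that $a_{(r)}/a^*\to\rho$ in probability for each fixed $r$. Then $\Pi_N(F)\to\min\{1,1/(1-\rho)\}$.
\item Suppose $a_1$ is nondegenerate and independent of $p_1$. Then $\Pi_N(F)\to1$ if and only if $a_1$ is unbounded above.
\end{enumerate}
\end{theorem}

When $a^*$ is large, a small chance of his favorite project is worth a great deal to the agent. The principal can use it in place of money and pay him more of it for a more profitable proposal. If $\rho<0$, she must also compensate him for not taking the default, and this costs her a fixed share of the probability. The proof is in the appendix.

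\subsection{Ally principle}

\begin{corollary}
For standard bivariate normal payoffs with correlation $\rho\in(-1,1)$,
\[
\lim_{N\to\infty}\Pi_N(F)=\min\Big\{1,\frac1{1-\rho}\Big\}.
\]
Deterministic truthful mechanisms achieve at most $\frac12+\frac1{2N}$ when $\rho=0$, and a probability tending to zero when $\rho<0$.
\end{corollary}

\begin{proof}
Both $a^*$ and the $r$-th highest profit are $(1+o(1))\sqrt{2\log N}$ in probability. Moreover, $a_{(r)}$ is $\rho$ times that profit plus independent normal noise. So Theorem \ref{thm:best}(a) applies. A deterministic mechanism with default project $j$ selects the best project only if $a_{(1)}\ge a_j$. This event has probability $\frac12+\frac1{2N}$ if $\rho=0$, and vanishing probability if $\rho<0$.
\end{proof}

\section{Remarks}

\begin{enumerate}[leftmargin=*]
\item \textbf{Size of the constants.} The constants $C$ and $C'$ that come out of our proof are astronomically large, because we compare budgets only when $\log k$ is large. Theorems \ref{thm:rank} and \ref{thm:regret} identify orders of magnitude. For realistic $N$ and independent payoffs, Proposition \ref{prop:simple} is the useful numerical guarantee.

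\item \textbf{Robustness to the agent's preferences.} The upper bounds in Theorems \ref{thm:rank} and \ref{thm:regret} are proved for arbitrary fixed nondecreasing functions $a_i=g_i(p_i)$. They therefore hold for any payoff vector that is independent of $p$, however asymmetric or correlated its coordinates are.

\item \textbf{Delegation interpretation.} The principal can announce the ticket rules and let the agent submit a budget and a lottery. To check his proposal she needs evidence only on the projects in its support. A vertex of $K_k(p)$ can be bought with at most two fractional tickets, so it involves at most $k+1$ projects. Since the expected budget is bounded for weakly aligned agents, she inspects a bounded number of projects on average.
\end{enumerate}

\section{Conclusion}

Under no overselling and with independent, continuously distributed payoffs, a principal confined to deterministic or ordinal mechanisms falls further down her ranking as the pool of projects grows. With menus of lotteries she stays within a bounded expected distance of the top against every weakly aligned agent. The same mechanism minimizes her worst-case regret up to a universal factor for every profit distribution with finite mean. We have not found the exactly optimal randomized mechanism for fixed $N$, and we do not address whether cutoffs are exactly optimal among deterministic mechanisms. Determining the best constant in Theorem \ref{thm:rank} seems to us the most interesting next question.

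\appendix

\section{Proofs for Section 4 (Maximizing expected profit)}

We write $H_n=1+\frac12+\dots+\frac1n$, so that $\log n\le H_n\le1+\log n$.

\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n$ be independent random functions from an interval to $[0,b]$, either all nondecreasing or all nonincreasing, and let $X=\sum_iX_i$. Let $0<\delta\le1$ and $y>0$. With probability at least $1-24\delta^{-2}e^{-\delta y/3}$,
\[
|X(\theta)-\E X(\theta)|\le\delta\,\E X(\theta)+b(y+2)\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{proof}
Scale so that $b=1$. If $Y$ is a sum of independent $[0,1]$-valued variables, the Chernoff bound gives $\Prob(|Y-\E Y|\ge r)\le2\exp(-r^2/(2\E Y+r))$. For $r=\delta\E Y+y$ we have $2\E Y+r\le3r/\delta$, so
\begin{equation}\label{eq:chernoff}
\Prob\big(|Y-\E Y|\ge\delta\E Y+y\big)\le2e^{-\delta y/3}e^{-\delta^2\E Y/3}.
\end{equation}
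For each integer $m\ge0$ such that $J_m=\{\theta:m\le\E X(\theta)<m+1\}$ is nonempty, let $Y_m^-=\sum_i\inf_{J_m}X_i$ and $Y_m^+=\sum_i\sup_{J_m}X_i$. By monotonicity, each of these is the limit of $X(\theta)$ along a deterministic sequence in $J_m$. Their means therefore lie in $[m,m+1]$. Apply \eqref{eq:chernoff} to all of them. The total failure probability is at most
\[
4e^{-\delta y/3}\sum_{m\ge0}e^{-\delta^2m/3}\le24\delta^{-2}e^{-\delta y/3}.
\]
Outside this event, the claim follows from $Y_m^-\le X(\theta)\le Y_m^+$ for $\theta\in J_m$.
\end{proof}

Apply Lemma \ref{lem:conc} to $X_i(v)=\I_{u_i\le v}$ with $\delta=1/2$, and integrate the tail bound over $y$. This gives a random variable $V$, with $\E V$ bounded by an absolute constant, such that
\begin{equation}\label{eq:count}
\tfrac12Nv-V\le\#\{i:u_i\le v\}\le\tfrac32Nv+V\qquad\text{for all }v\in[0,1].
\end{equation}

The next lemma concerns the tickets of one project. Fix an integer $R\ge2$. For $t\in(0,1]$ and $h\in\mathbb R$, put $\hat h=\min\{h,R\}$. With $q$ running over the prices $t,2,3,\dots,R$, define
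\[
A(t,h)=\sum_{q\le\hat h}\min\{\hat h/q,R\},\qquad B(t,h)=\#\{q:q\le\hat h\}.
\]
Both functions are nondecreasing in $h$, and $0\le A\le RH_R$ and $0\le B\le R$.

\begin{lemma}\label{lem:one}
Let $u$ be uniform on $(0,1)$. Let $t(u)=u$ for $u\le1/2$ and $t(u)=1$ otherwise. For every nonincreasing function $h$,
\[
\E\big[A(t(u),h(u))\big]\ge(\log R-2)\,\E\big[B(t(u),h(u))\big].
\]
\end{lemma}

\begin{proof}
We may assume $h\le R$. There is a $\tau\in[0,1]$ such that $t(u)\le h(u)$ for $u<\tau$ and $t(u)>h(u)$ for $u>\tau$. Both $A$ and $B$ vanish for $u>\tau$, so assume $\tau>0$ and consider $u<\tau$. There $B$ equals $b:=\max\{1,\lfloor h\rfloor\}$, which is nonincreasing and lies in $[1,R]$.

For $u<u'<\tau$ we have $h(u)\ge h(u')\ge t(u')\ge u'$. Hence $h(u)\ge\tau$, and so $h(u)\ge\tau b$. The first ticket therefore contributes at least $\min\{\tau b/t(u),R\}\ge\min\{\tau b/u,R\}-b$ to $A$. The other tickets contribute at least $b(H_b-1)\ge b\log b-b$. Regarding $b$ as a function of $v=u/\tau$, we get
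\[
\E A\ge\tau\int_0^1\big(\min\{b/v,R\}+b\log b-2b\big)\,dv,\qquad\E B=\tau\int_0^1b\,dv.
\]
It remains to show that
\begin{equation}\label{eq:integral}
\int_0^1\min\{b/v,R\}\,dv\ge\int_0^1b\log(R/b)\,dv.
\end{equation}

Choose $v_0\in(0,1]$ with $b\ge Rv$ for $v<v_0$ and $b\le Rv$ for $v>v_0$. Since $b$ and $1/v$ are both nonincreasing, Chebyshev's integral inequality shows that the left side of \eqref{eq:integral} is
\[
Rv_0+\int_{v_0}^1\frac bv\,dv\ \ge\ Rv_0+\log(1/v_0)\int_{v_0}^1b\,dv.
\]
For the right side, use $b\log(r/b)\le r/e$, valid for all $r>0$. On $(0,v_0)$ the integrand is at most $R/e$. On $(v_0,1)$ it equals $b\log(1/v_0)+b\log(Rv_0/b)$, which is at most $b\log(1/v_0)+Rv_0/e$. So the right side is at most $\frac2eRv_0+\log(1/v_0)\int_{v_0}^1b\,dv$. This proves \eqref{eq:integral}.
\end{proof}

\subsection{Large budgets are rarely chosen}

In this subsection and the next two, we condition on $\omega$. Each $a_i$ is then a fixed nonincreasing function of $u_i$, and the $u_i$ are i.i.d.\ uniform. We discard the null event that some $u_i$ is zero. Let
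\[
U_k=\max\{a\cdot y:y\in K_k(p)\},
\]
with $U_k=-\infty$ if $K_k(p)$ is empty.

\begin{lemma}\label{lem:budget}
There is an absolute constant $k_0$ such that $\Prob(U_{k+1}>U_k)\le k^{-3}$ whenever $k_0\le k<N^2$.
\end{lemma}

\begin{proof}
Throughout, $k$ is larger than a sufficiently large absolute constant. Put
\[
\lambda=\log k,\qquad R=\lfloor k/\lambda^4\rfloor,\qquad L=\log R-5,\qquad\epsilon=k^{-3}.
\]
For $\ell\in\mathcal T_i$ and $z\in\mathbb R$, let $r_\ell(z)=(a_i-z)^+/q_\ell$. Let $W_k(z)$ be the sum of the $k$ largest of these numbers, and let $\eta(z)$ be the $k$-th largest. Linear programming duality, with multiplier $z$ on the constraint $\sum_iy_i=1$, gives
\begin{equation}\label{eq:dual}
U_k=\inf_{z\in\mathbb R}f(z),\qquad f(z):=z+\frac{\gamma_k}NW_k(z).
\end{equation}
This also holds when $K_k(p)$ is empty, since both sides are then $-\infty$. The same formula holds for $k+1$.

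\medskip\noindent\emph{Step 1: cheap tickets.}
Call a ticket \emph{cheap} if its price is at most $s:=k^4/N$. Each project has at most $s$ cheap tickets in expectation, so the expected total is at most $k^4$.

If $s\ge1$, there are $N\min\{\lfloor s\rfloor,N^2\}\ge k$ cheap tickets. If $s<1$, their number is binomial with mean $N\min\{s,1/2\}\ge k^4/2$. By Chebyshev's inequality, in either case there are at least $k$ cheap tickets with probability at least $1-8k^{-4}$.

\medskip\noindent\emph{Step 2: tying the multiplier to a cheap ticket.}
Define
\[
Z=\{z:\eta(z)=0,\text{ or }\eta(z)=r_\ell(z)\text{ for some cheap }\ell\},\qquad
f_\epsilon(z)=z+\frac{\gamma_kW_k(z)}{N(1+\epsilon)}\le f(z).
\]
We claim that if there are at least $k$ cheap tickets, then
\begin{equation}\label{eq:anchor}
\inf_{z\in Z}f_\epsilon(z)\le U_k.
\end{equation}

The set $Z$ is closed and contains all $z\ge\max_ia_i$. It also contains all sufficiently negative $z$, because then every cheap ticket has a larger $r_\ell(z)$ than every ticket that is not cheap. So any $z\notin Z$ lies in a bounded interval $(z_-,z_+)$ that is disjoint from $Z$ and has endpoints in $Z$.

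On this interval $\eta>0$, and by continuity each cheap ticket stays strictly above $\eta$ or strictly below it. Let $\sigma$ be $\gamma_k/N$ times the sum of $1/q_\ell$ over the cheap tickets above $\eta$. The function $W_k$ is continuous and piecewise linear. Off a finite subset of the interval, $-W_k'$ is the sum of $1/q_\ell$ over $k$ tickets with the largest values. Those that are not cheap contribute at most $k/s$. Since $\gamma_k\le1$,
\[
\sigma\le-\frac{\gamma_k}NW_k'\le\sigma+\frac{\gamma_kk}{Ns}\le\sigma+\epsilon.
\]
If $\sigma\ge1$, then $f$ is nonincreasing on the interval, so $f_\epsilon(z_+)\le f(z_+)\le f(z)$. If $\sigma<1$, then $f_\epsilon$ is nondecreasing on it, so $f_\epsilon(z_-)\le f_\epsilon(z)\le f(z)$. Together with \eqref{eq:dual}, this proves \eqref{eq:anchor}.

\medskip\noindent\emph{Step 3: concentration.}
Fix a ticket $\ell\in\mathcal T_j$ and condition on $u_j$. This determines $q_\ell$, $a_j$ and whether $\ell$ is cheap. For $\theta>0$, let
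\[
h_i(\theta)=q_\ell+\theta(a_i-a_j),\qquad A_i(\theta)=A(t_i,h_i(\theta)),\qquad B_i(\theta)=B(t_i,h_i(\theta)).
\]
We claim that, with conditional probability at least $1-96\lambda^2k^{-10}$,
\begin{equation}\label{eq:good}
\sum_{i=1}^N\big[A_i(\theta)-(L+1)B_i(\theta)\big]\ge-k\qquad\text{for all }\theta>0.
\end{equation}

Let $\mathcal A=\sum_{i\ne j}A_i$ and $\mathcal B=\sum_{i\ne j}B_i$. For $i\ne j$ and fixed $\theta$, $h_i(\theta)$ is a nonincreasing function of $u_i$. So Lemma \ref{lem:one} gives $\E\mathcal A(\theta)\ge(\log R-2)\E\mathcal B(\theta)$.

Now write $A_i=A_i\I_{a_i\ge a_j}+A_i\I_{a_i<a_j}$. The first term is nondecreasing in $\theta$ and the second is nonincreasing. Split $B_i$ in the same way. Apply Lemma \ref{lem:conc} to the four resulting sums over $i\ne j$, with $\delta=1/\lambda$ and $y=30\lambda^2$. We have $A_i\le2R\lambda$, $B_i\le R$, $R\le k/\lambda^4$ and $y+2\le32\lambda^2$. Hence, outside an event of probability $96\lambda^2k^{-10}$, for all $\theta$,
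\[
\mathcal A\ge(1-\delta)\E\mathcal A-\frac{128k}\lambda,\qquad\mathcal B\le(1+\delta)\E\mathcal B+\frac{64k}{\lambda^2}.
\]
Because $\delta\log R\le1$,
\[
(1+\delta)(L+1)\le\log R-3\le(1-\delta)(\log R-2).
\]
It follows that $\mathcal A-(L+1)\mathcal B\ge-192k/\lambda$. The term $i=j$ is at least $-R\lambda\ge-k/\lambda$. This proves \eqref{eq:good}.

The expected number of cheap tickets is at most $k^4$. By a union bound, \eqref{eq:good} holds for every cheap ticket with probability at least $1-96\lambda^2k^{-6}$. From now on, assume that it does and that there are at least $k$ cheap tickets. The excluded event has probability at most $96\lambda^2k^{-6}+8k^{-4}\le k^{-3}$.

\medskip\noindent\emph{Step 4: one more ticket adds little.}
We show that
\begin{equation}\label{eq:ratio}
W_{k+1}(z)\le\Big(1+\frac1{kL}\Big)W_k(z)\qquad\text{for all }z\in Z.
\end{equation}
Since $W_{k+1}(z)\le W_k(z)+\eta(z)$, it suffices to show that $W_k(z)\ge kL\eta(z)$ when $\eta(z)=r_\ell(z)>0$ for a cheap ticket $\ell\in\mathcal T_j$. Take $\theta=1/\eta(z)$. Then $h_i:=h_i(\theta)=(a_i-z)/\eta(z)$ for every $i$. Let
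\[
n_i=\#\{\ell'\in\mathcal T_i:q_{\ell'}\le h_i\},\qquad\phi_i=\sum_{\ell'\in\mathcal T_i}(h_i/q_{\ell'}-1)^+.
\]
As $\eta(z)$ is the $k$-th largest value, we have $\sum_in_i\ge k$ and $W_k(z)/\eta(z)=k+\sum_i\phi_i$.

Next,
\[
\phi_i-Ln_i\ge A_i-(L+1)B_i\qquad\text{for every }i.
\]
If $h_i\le R$, this holds because $n_i=B_i$ and $\phi_i\ge A_i-B_i$. If $h_i>R$, then $h_i\ge n_i\ge R$, since $R<N^2$. The $m$-th ticket of a project has price at most $m$, so
\[
\phi_i-Ln_i\ge n_i(H_{n_i}-1-L)\ge R(H_R-1-L)=A_i-(L+1)B_i,
\]
where we used $H_R\ge L+1$. Summing over $i$ and applying \eqref{eq:good} gives $W_k(z)/\eta(z)\ge L\sum_in_i\ge Lk$. This proves \eqref{eq:ratio}.

\medskip\noindent\emph{Step 5: the decline in $\gamma_k$ outweighs the extra ticket.}
Differentiating $\log\gamma_k$ with respect to $\lambda$, and using $L=\lambda-O(\log\lambda)$, we find
\[
\log\frac{\gamma_k}{\gamma_{k+1}}=\frac1k\Big(\frac1\lambda+\frac{1+o(1)}{2\lambda^{3/2}}\Big),\qquad
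\log\Big[(1+\epsilon)\Big(1+\frac1{kL}\Big)\Big]\le\frac1k\Big(\frac1\lambda+O\Big(\frac{\log\lambda}{\lambda^2}\Big)\Big).
\]
So $\gamma_{k+1}(1+\frac1{kL})\le\gamma_k/(1+\epsilon)$ for large $k$. By \eqref{eq:dual} for $k+1$ and by \eqref{eq:ratio}, every $z\in Z$ satisfies
\[
U_{k+1}\le z+\frac{\gamma_{k+1}}NW_{k+1}(z)\le f_\epsilon(z).
\]
Now \eqref{eq:anchor} gives $U_{k+1}\le U_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

Let $\kappa$ be the budget that the mechanism selects. Ties go to the smaller budget, so $\kappa=k+1$ implies $U_{k+1}>U_k$. By Lemma \ref{lem:budget},
\[
\E\kappa\le k_0+\sum_{k\ge k_0}(k+1)k^{-3},
\]
which is an absolute constant. Every ticket of project $i$ has price at least $u_i$, and $\gamma_k\le\gamma_2<7$. So any $y\in K_k(p)$ satisfies
\[
u\cdot y\le\frac{\gamma_k}N\sum_\ell w_\ell\le\frac{7k}N.
\]
Hence $\E[u_d]\le7\E\kappa/N$. Finally, $\rank(d)\le\#\{i:u_i\le u_d\}\le\frac32Nu_d+V$ by \eqref{eq:count}. The bounds do not depend on $\omega$, so they also hold unconditionally. \qed

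\subsection{Proof of the upper bound in Theorem \ref{thm:regret}}

We first show that the ticket mechanism does not favor very bad projects:
\begin{equation}\label{eq:tail}
\Prob(u_d>v)\le4(1-v)\,\E[u_d]\qquad\text{for }v\ge1/2.
\end{equation}
Fix $u_{-i}$. As $u_i$ increases through $(1/2,1)$, the sets $K_k(p)$ do not change and $a_i$ weakly falls. If $a_i$ is unchanged, so is the selected lottery. If $a_i$ falls, the probability of project $i$ weakly falls, by revealed preference. So this probability is nonincreasing in $u_i$ on $(1/2,1)$. Integrating and summing over $i$ gives $\Prob(u_d>v)\le2(1-v)\Prob(u_d>1/2)$. Markov's inequality then yields \eqref{eq:tail}.

Let $\nu$ be the Lebesgue--Stieltjes measure of $-Q$ on $(0,1)$, and write $D=D_N(G)$. Almost surely no $u_i$ is an atom of $\nu$. By Tonelli's theorem,
\begin{align}
\E[\max_ip_i-p_d]&=\int\Prob\big(\min_iu_i<v<u_d\big)\,d\nu(v),\label{eq:regint}\\
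D\ \ge\ \frac mN(\mu_N-\mu_m)&=\frac mN\int(1-v)^m\big(1-(1-v)^{N-m}\big)\,d\nu(v).\label{eq:Dint}
\end{align}
We bound \eqref{eq:regint} over three ranges.

\begin{itemize}[leftmargin=*]
\item \emph{The range $v\le1/N$.} Take $m=\lfloor N/2\rfloor\ge N/3$. On this range, the integrand in \eqref{eq:Dint} is at least $\frac12(1-e^{-Nv/2})\ge Nv/8$. The integrand in \eqref{eq:regint} is at most $Nv$. So the range contributes at most $24D$.

\item \emph{The range $1/N<v\le1/2$.} For $w$ in this range, take $m=\lfloor1/(2w)\rfloor$, so that $1/(4w)\le m\le N/2$. On $(1/N,w]$, the integrand in \eqref{eq:Dint} is at least $\frac12(1-e^{-1/2})\ge1/8$. Hence $\nu((1/N,w])\le32NDw$. The contribution of the range is at most
\[
\E\big[\nu\big((1/N,\min\{u_d,1/2\}]\big)\big]\le32ND\,\E[u_d].
\]

\item \emph{The range $v>1/2$.} Take $m=1$. The integrand in \eqref{eq:Dint} is at least $(1-v)/2$, so $\int_{(1/2,1)}(1-v)\,d\nu\le2ND$. By \eqref{eq:tail}, the range contributes at most $8ND\,\E[u_d]$.
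\end{itemize}
The proof of Theorem \ref{thm:rank} gives $N\E[u_d]\le C$ for every $\omega$. The regret is therefore at most $(24+40C)D$. \qed

\subsection{Proof of Theorem \ref{thm:ordinal}}

For $S\subset[N]$, write $y(S)=\sum_{i\in S}y_i$ and $r_p(S)=\max_{y\in K(p)}y(S)$. Consider a strict ranking that puts the projects of $S$ first. The indicator vector of $S$ is a limit of payoff vectors in $[0,1]^N$ with this ranking. They all receive the same lottery $y$, which is optimal for each of them in $K(p)$. Passing to the limit gives $y(S)=r_p(S)$.

Let $T$ be disjoint from $S$, and let $y$ be the lottery for a ranking that puts $S$ first and $T$ next. Then
\[
r_p(S\cup T)-r_p(S)=\sum_{j\in T}y_j\le\sum_{j\in T}\big[r_p(S\cup\{j\})-r_p(S)\big].
\]
Take $T=\{j\notin S:u_j>v\}$. The default lottery belongs to $K(p)$, so
\begin{equation}\label{eq:sub}
\sum_{j\notin S}\I_{u_j>v}\big[r_p(S\cup\{j\})-r_p(S)\big]\ge\sum_{j=1}^Nx_j^0\,\I_{u_j>v}-r_p(S).
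\end{equation}

Let $S_m$ be the set of the agent's $m$ favorite projects. It is uniformly distributed and independent of $p$. Let $\psi_m=\E[r_p(S_m)]=\Prob(d\in S_m)$, which is nondecreasing in $m$. Given $p$ and $S_m$, the agent's next favorite project $j$ is uniform outside $S_m$, and it receives probability $r_p(S_m\cup\{j\})-r_p(S_m)$. Taking expectations in \eqref{eq:sub} gives, for $0\le m<N$,
\[
\Prob\big(d\in S_{m+1}\setminus S_m,\ u_d>v\big)\ge\frac{(1-v-\psi_m)^+}N.
\]
Integrating over $v$ and summing over $m$,
\[
\E[u_d]\ge\frac1{2N}\sum_{m=0}^{N-1}(1-\psi_m)^2.
\]

Let $n=\lceil\sqrt N\rceil\le N$. If $\psi_n\le1/2$, the last display gives $\E[u_d]\ge n/(8N)\ge1/(8\sqrt N)$. If $\psi_n>1/2$, then
\[
\Prob(u_d>v)\ge\psi_n-\Prob\big(\min_{i\in S_n}u_i\le v\big)\ge\tfrac12-nv,
\]
so $\E[u_d]\ge1/(8n)\ge1/(16\sqrt N)$.

Since $G$ is continuous, $\rank(d)=\#\{i:u_i\le u_d\}$ almost surely. By \eqref{eq:count}, $\E[\rank(d)]\ge\sqrt N/32-\E V$. The rank is also at least one, and together these give $\E[\rank(d)]\ge c\sqrt N$. \qed

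\section{Proofs for Section 5 (Maximizing probability of best project)}

\begin{proof}[Proof of Theorem \ref{thm:best}]
Write $o_P(1)$ for a term that tends to zero in probability, and $u_{(1)}<u_{(2)}<\cdots$ for the ordered quantiles. For a truthful mechanism, let $\beta$ be the probability that $x(p,a)$ assigns to the best project. By \eqref{eq:default},
\begin{equation}\label{eq:beta}
a\cdot x^0\le\beta a_{(1)}+(1-\beta)a^*.
\end{equation}

\medskip\noindent\emph{Upper bound in (a).}
Take any sequence of truthful mechanisms. We have $a^*\to\infty$ and $\E|a\cdot x^0|\le\E|a_1|$. Dividing \eqref{eq:beta} by $a^*$ therefore gives $\beta(1-\rho)\le1+o_P(1)$. Since $\beta\le1$, it follows that $\limsup\E\beta\le\min\{1,1/(1-\rho)\}$.

\medskip\noindent\emph{Lower bound in (a).}
Let $s_0=\max\{0,-\rho/(1-\rho)\}$. Then $1-s_0=\min\{1,1/(1-\rho)\}$ and $\rho+s_0(1-\rho)\ge0$. Fix $T>0$ and $0<\epsilon<(1-s_0)/2$, and call project $i$ eligible if $Nu_i\le T$. Put on the table the uniform lottery and, for each eligible $i$, the family of lotteries
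\[
(1-s)e_i+se_j,\qquad j\in[N],\qquad0\le s\le s_i:=s_0+\epsilon\Big(2-\frac{Nu_i}T\Big),
\]
where $e_i$ selects project $i$ for sure. This table grows with $p$, so it defines a truthful mechanism.

The best lottery in the family of $i$ gives the agent $a_i+s_i(a^*-a_i)$. The number of eligible projects is bounded in probability. So, uniformly over eligible $i$, this payoff divided by $a^*$ is
\[
\rho+s_i(1-\rho)+o_P(1)\ \ge\ \epsilon(1-\rho)+o_P(1).
\]
The payoff from the uniform lottery, divided by $a^*$, is $o_P(1)$. Moreover, the best project has the largest $s_i$, by a margin of at least $\epsilon N(u_{(2)}-u_{(1)})/T$. The variable $N(u_{(2)}-u_{(1)})$ converges in distribution to a standard exponential.

The best project is eligible with probability tending to $1-e^{-T}$. Hence, with probability $1-e^{-T}-o(1)$, the agent chooses from its family. Thus $\liminf\Pi_N(F)\ge(1-e^{-T})(1-s_0-2\epsilon)$. Let $T\to\infty$ and $\epsilon\to0$.

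\medskip\noindent\emph{Part (b).}
Under independence, $a_{(r)}$ has the distribution of $a_1$. If $a_1$ is unbounded above, part (a) applies with $\rho=0$.

Now suppose $a_1\le\bar\alpha<\infty$ almost surely, and suppose $\E\beta\to1$ along a sequence of truthful mechanisms. The variables $a\cdot x^0$ and $a_{(1)}$ have the same mean. So \eqref{eq:beta} gives
\[
\E|a\cdot x^0-a_{(1)}|=2\,\E\big[(a\cdot x^0-a_{(1)})^+\big]\le2\,\E\big[(1-\beta)(\bar\alpha-a_{(1)})\big]\to0,
\]
because $\bar\alpha-a_{(1)}$ has a fixed integrable distribution. On the other hand, the index of the best project is uniform and independent of $a$. Jensen's inequality, conditional on $a_i$, gives
\[
\E|a\cdot x^0-a_{(1)}|=\frac1N\sum_i\E|a\cdot x^0-a_i|\ge\frac1N\sum_i(1-x_i^0)\,\E|a_i-\E a_i|=\Big(1-\frac1N\Big)\E|a_1-\E a_1|.
\]
The right side is bounded away from zero because $a_1$ is nondegenerate. This is a contradiction.
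\end{proof}

\end{document}
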